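\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{Complexity of the Types of Polynomial Systems Equivalent to Single-input Lower Triangular Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Sun classified the single-input systems equivalent to lower triangular forms by finite sets of essential multi-indices, and gave a Lie bracket test for the resulting type. This paper studies how large these sets and this test can be for polynomial systems of degree at most $d$ in a fixed dimension $n\ge2$. The test is finite exactly for the systems accessible at the origin. Among those systems, the largest order of an essential multi-index is shown to be $\Theta(d^n)$, the largest number of essential multi-indices $\Theta(d^{n(n-1)/2})$, and the largest number of brackets in the test $\Theta(d^{n(n+1)/2})$. One family attains all three rates. Without accessibility, a weaker bound on the order, still polynomial in $d$, is proved and used to replace the infinite test by a finite one. When $n$ grows, accessible quadratic systems can have $2^{n-o(n)}$ essential multi-indices. Deciding whether a given multi-index is essential for such a system is both NP-hard and coNP-hard, even if triangularizing coordinates and the least multi-indices are supplied.
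\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} recursive design methods for nonlinear systems start from a lower triangular form
\begin{equation}\label{eq_tri}
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1,\\
\dot x_n&=f_n(x)+g_n(x)u,
\end{aligned}
\end{equation}
where the functions are smooth, $g_n(0)\neq0$, and no $\partial f_i/\partial x_{i+1}$ is the zero germ at the origin. If every $f_i(0,\dots,0,x_{i+1})$ has a zero of finite order $p_i$, then \eqref{eq_tri} is a $p$-normal form. A plant is seldom given in these coordinates, so the invariants of \eqref{eq_tri} have to be recovered from other equations. We address two questions about this task. The first is how large the invariants can be compared with the given equations. The second is how hard they are to compute.

Let us recall the earlier work. In 1996, \v{C}elikovsk\'y and Nijmeijer characterized equivalence to \eqref{eq_tri} \cite{CN}. In 2003, Cheng and Lin \cite{CL} and Respondek \cite{Re} treated $p$-normal forms. In 2022, Zhang and Sun \cite{ZS} attached to each $f_i$, $i<n$, a least multi-index and a set of essential multi-indices. They proved that these data are invariant and finite, which gives two classifications, the second refining the first. They also showed how to verify the type by Lie brackets. They gave no bound on the order or the number of the essential multi-indices, and observed that their test may involve infinitely many brackets.

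Quantitative questions of this kind have been studied for the degree of nonholonomy of polynomial systems \cite{Ri,Ga}. The tool there is a bound on the order of a polynomial along a trajectory, developed by Nesterenko \cite{Ne}, Gabrielov \cite{Ga} and Binyamini \cite{Bi}. Hardness results for controllability are due to Sontag \cite{So} and Kawski \cite{Ka}. We know of no earlier estimate of the number of essential multi-indices of a polynomial system, or of the cost of finding them.

Consider the polynomial systems of degree at most $d$ that are equivalent to \eqref{eq_tri} and accessible at the origin. For fixed $2\le k\le n$, we find the exact worst-case growth in $d$ of three quantities attached to $f_{k-1}$ (Theorem~\ref{th_sharp}). The order of an essential multi-index grows as $d^k$, the number of essential multi-indices as $d^{k(k-1)/2}$, and the number of brackets in the test as $d^{k(k+1)/2}$. The first rate is close to what is known, since $d^n$ is the usual rate in multiplicity estimates. The other two need more. For $k=n$, a bound on the order alone gives $O(d^{n(n-1)})$ essential multi-indices, with twice the true exponent. We bound each partial sum of a multi-index separately, in a subspace of the appropriate dimension, and construct a family that matches all these bounds at once.

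Without accessibility, we obtain a weaker explicit bound on the order, and from it a finite test that requires no solution of partial differential equations (Theorem~\ref{th_all}). In growing dimension, we show that the type of a quadratic system can be exponentially large, and that testing a single multi-index is NP-hard and coNP-hard (Theorems~\ref{th_quad} and~\ref{th_hard}).

Section II formulates the problems. Section III proves the upper bounds and Section IV the lower bounds. Section V lists what remains open.

\section{Problem Formulations}

All statements are local at the origin. Let $n\ge2$ and $d\ge1$.

\begin{definition}
${\cal S}(n,d)$ is the set of systems
\begin{equation}\label{eq_sys}
\dot\xi=F(\xi)+G(\xi)u,\qquad \xi\in\mathbb R^n,
\end{equation}
such that $F$ and $G$ are polynomial of degree at most $d$, $F(0)=0$, and \eqref{eq_sys} is brought to the form \eqref{eq_tri} by a smooth invertible feedback and a smooth change of coordinates $x=T(\xi)$ with $T(0)=0$. The system is called accessible if the Lie algebra generated by $F$ and $G$ has rank $n$ at the origin.
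\end{definition}

The map $T$ need not be algebraic. The feedback affects only the last equation of \eqref{eq_tri}, so we omit it. Write $\partial_j=\partial/\partial x_j$ and
\begin{gather*}
D^j=\spn\{\partial_j,\dots,\partial_n\},\qquad h_k=\partial_kf_{k-1},\\
L^j=\{x_1=\dots=x_{j-1}=0\}
\end{gather*}
for $1\le j\le n$ and $2\le k\le n$. Thus $L^j$ is the leaf of $D^j$ through the origin. A \emph{unit} is a smooth function that is nonzero at the origin.

Let $\mathbb N=\{0,1,\dots\}$, and embed $\mathbb N^k$ in $\mathbb N^n$ by appending zeros. The standard basis vectors are $e_1,\dots,e_n$. For a multi-index $\alpha$, put $s_j(\alpha)=\alpha_1+\dots+\alpha_j$, and call $|\alpha|=s_n(\alpha)$ its order. The proper $k$-multi-indices are the elements of $e_k+\mathbb N^k$.

\begin{definition}
We write $\alpha\preceq\beta$ if $s_j(\alpha)\le s_j(\beta)$ for all $j$, and $\alpha\prec\beta$ if also $\alpha\ne\beta$. The set of minimal elements of $S\subset\mathbb N^n$ is $\Min S$. For a smooth function $h$, let ${\cal I}(h)=\{\alpha:\partial^\alpha h(0)\ne0\}$, with derivatives taken in $x$.
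\end{definition}

On proper $k$-multi-indices, $\preceq$ is the relation ``generates'' of \cite[Theorem 1]{ZS}. It is also the order underlying Borel generators in commutative algebra \cite{FMS}. It is invariant under translation, and each multi-index has finitely many predecessors. The notions of \cite{ZS} can therefore be written as follows.

\begin{definition}
For $2\le k\le n$, the set of essential multi-indices of $f_{k-1}$ is
\[
{\cal E}_k=e_k+\Min{\cal I}(h_k).
\]
Its lexicographically first element is the least multi-index ${\cal L}_k$. The type of the system is $({\cal E}_2,\dots,{\cal E}_n)$. The $k$th test set is
\[
{\cal T}_k=e_k+\{\alpha\in\mathbb N^k:\text{no }\beta\in{\cal I}(h_k)\text{ has }\beta\prec\alpha\}.
\]
\end{definition}

The type does not depend on $T$ \cite[Lemma 1 and Theorem 8]{ZS}. The set ${\cal T}_k$ consists of ${\cal E}_k$ and the proper $k$-multi-indices not generated by ${\cal E}_k$. The test in \cite[Theorem 11]{ZS} evaluates one bracket $\ad_{Y^1}^{\zeta_1}\cdots\ad_{Y^k}^{\zeta_k}F$ at the origin for each $\zeta\in{\cal T}_k$, with suitably chosen fields $Y^j\in D^j$.

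Our first problem is to estimate
\[
\ell_k=\sup\max_{\epsilon\in{\cal E}_k}|\epsilon|,\quad
N_k=\sup\#{\cal E}_k,\quad B_k=\sup\#{\cal T}_k,
\]
where the suprema run over the accessible systems in ${\cal S}(n,d)$. Proposition~\ref{pr_acc} explains this restriction. Our second problem is the complexity of deciding whether $\epsilon\in{\cal E}_k$.

\section{Upper Bounds}

Throughout this section the system belongs to ${\cal S}(n,d)$, and
\[
\Delta=n^2d,\qquad K=6n\Delta=6n^3d.
\]
A linear change of $\xi$ preserves degrees, so we assume that $T'(0)$ is the identity.

\subsection{Polynomial Frames and Orders on Leaves}

We first express $D^j$ and $h_k$ by polynomials in $\xi$.

\begin{lemma}\label{le_frame}
Each $D^j$ has a basis of polynomial vector fields of degree at most $\Delta$ of the form
\begin{equation}\label{eq_Z}
Z_{jl}=q_j\frac{\partial}{\partial\xi_l}+\sum_{i<j}p_{jli}\frac{\partial}{\partial\xi_i},\quad l=j,\dots,n,
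\end{equation}
with $Z_{jl}(0)=e_l$. For each $k\ge2$, the product of $h_k$ and some unit is a nonzero polynomial $H_k(\xi)$ of degree at most $\Delta$.
\end{lemma}

\begin{proof}
Take $Z_{1l}=\partial/\partial\xi_l$. We construct $Z_{jl}$ and then $H_j$ for $j=n,\dots,2$ in turn. By \eqref{eq_tri}, every $Z\in D^j$ satisfies
\begin{equation}\label{eq_br}
[Z,F]\equiv Z(x_j)\,h_j\,\partial_{j-1}\pmod{D^j}.
\end{equation}
Hence $V_a=\ad_F^aG$ belongs to $D^{n-a}$, and its $\partial_{n-a}$-component is $\pm g_nh_n\cdots h_{n-a+1}$. Its degree in $\xi$ is at most $(a+1)d$.

Suppose $H_n,\dots,H_{j+1}$ have been found. Their product is a nonzero polynomial. So the matrix $V=(V_0,\dots,V_{n-j})$, written in $\xi$-coordinates, has full column rank on a dense set. Its maximal minors have degree at most $n(n-1)d/2$.

Since $T'(0)$ is the identity, $D^j$ has a smooth basis
\[
\frac{\partial}{\partial\xi_l}+\sum_{i<j}a_{li}\frac{\partial}{\partial\xi_i},\quad l\ge j,\quad a_{li}(0)=0.
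\]
Let $A$ be the matrix with these columns, and let $q$ be the minor formed by the last $n-j+1$ rows of $V$. Every maximal minor of $V$ is $q$ times the corresponding minor of $A$. In particular $q\ne0$, and each $\pm qa_{li}$ is a maximal minor of $V$.

Divide all the maximal minors of $V$ by their greatest common divisor, keeping the notation. By continuity, each of them, say $p$, is still $q$ times a smooth function. Thus $q$ divides $p$ in $\mathbb R[[\xi]]$. The completion of a Noetherian local ring is faithfully flat, so $q$ divides $cp$ in $\mathbb R[\xi]$ for some polynomial $c$ with $c(0)\ne0$. An irreducible factor of $q$ vanishing at the origin would then divide every $p$, which is impossible. Hence $q(0)\ne0$. Normalize $q(0)=1$ and put $q_j=q$ and $p_{jli}=qa_{li}$.

The form $\omega=q_j\,d\xi_{j-1}-\sum_{l\ge j}p_{j,l,j-1}\,d\xi_l$ annihilates $D^j$. By \eqref{eq_br},
\[
H_j:=\omega([Z_{jj},F])=\omega(\partial_{j-1})\,Z_{jj}(x_j)\,h_j.
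\]
The first two factors on the right equal $1$ at the origin. So $H_j\ne0$, and $\deg H_j\le n(n-1)d+d\le\Delta$.
\end{proof}

We use the following multiplicity estimate.

\begin{lemma}[Binyamini \cite{Bi}; see also {\cite[Theorem 2]{Bi2}}]\label{le_bin}
Let $Z$ be a polynomial vector field of degree at most $a$ on $\mathbb C^j$ with $Z(0)\ne0$, and let $Q$ be a polynomial of degree at most $b$. If $Q$ is not identically zero on the trajectory through the origin, its order there is at most $2^{j+1}(b+(j-1)a)^j$.
\end{lemma}

The point of the next lemma is that the exponent is $j$ rather than $n$.

\begin{lemma}\label{le_leaf}
Let $\sigma\ge1$ be an integer and $Q(\xi)$ a polynomial of degree at most $\sigma\Delta$. If $Q|_{L^j}$ has finite order $\rho$ at the origin, then $\rho\le2(2j\sigma\Delta)^j$.
\end{lemma}

\begin{proof}
Choose a nonzero vector $v=\sum_{l\ge j}v_le_l$ at which the lowest homogeneous part of $Q|_{L^j}$ does not vanish. The field $Z=\sum_{l\ge j}v_lZ_{jl}$ is tangent to $L^j$, and $Z(0)=v$. Thus $Q$ has order exactly $\rho$ on its trajectory through the origin.

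By \eqref{eq_Z}, $Z$ takes its values in the $j$-dimensional subspace $\Pi=\spn\{e_1,\dots,e_{j-1},v\}$ of the $\xi$-space. The trajectory therefore lies in $\Pi$. Lemma~\ref{le_bin}, applied to the restrictions of $Z$ and $Q$ to $\Pi$, gives
\[
\rho\le2^{j+1}\big(\sigma\Delta+(j-1)\Delta\big)^j\le2(2j\sigma\Delta)^j.\qedhere
\]
\end{proof}

Orders on leaves control partial sums through the following observation.

\begin{lemma}\label{le_sum}
Let $e_k+\alpha\in{\cal T}_k$ and $\beta\in{\cal I}(h_k)$. If $s_i(\beta)\le s_i(\alpha)$ for all $i<j$, then $s_j(\alpha)\le|\beta|$.
\end{lemma}

\begin{proof}
Otherwise $s_i(\beta)\le|\beta|<s_j(\alpha)\le s_i(\alpha)$ for all $i\ge j$, and so $\beta\prec\alpha$.
\end{proof}

\subsection{Accessible Systems}

\begin{proposition}\label{pr_acc}
The following conditions are equivalent:

(i) the system is accessible;

(ii) $h_k|_{L^k}$ has finite order for every $k$, that is, \eqref{eq_tri} is a $p$-normal form;

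(iii) every ${\cal T}_k$ is finite.
\end{proposition}

\begin{proof}
The equivalence of (ii) and (iii) is \cite[Proposition 9]{ZS}. Indeed, if $ae_k\in{\cal I}(h_k)$, then $ae_k\prec\alpha$ for all $\alpha\in\mathbb N^k$ with $|\alpha|>a$. If there is no such $a$, all positive multiples of $e_k$ lie in ${\cal T}_k$.

By Lemma~\ref{le_frame}, the leaf $L^k$ is analytic. If (ii) fails for $k$, then $H_k$, and hence $h_k$, vanishes identically on $L^k$. Since $F(0)=0$, so do $f_1,\dots,f_{k-1}$. Then $F$ and $G$ are tangent to $L^k$, and (i) fails.

Assume (ii). By Nagano's theorem \cite{Na}, the Lie algebra generated by the analytic fields $F$ and $G$ has a connected analytic integral manifold $O$ through the origin. Clearly $D^n$ is tangent to $O$. If $D^k$ is tangent to $O$, then $L^k\subset O$, so $H_k\ne0$ on a dense subset of $O$. By \eqref{eq_br}, $D^{k-1}$ is tangent to $O$ on that subset, and by continuity on all of $O$. Thus $D^1$ is tangent to $O$, which proves (i).
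\end{proof}

\begin{theorem}\label{th_upper}
If the system is accessible and $e_k+\alpha\in{\cal T}_k$, then
\begin{equation}\label{eq_box}
s_j(\alpha)<K^j,\qquad j=1,\dots,k.
\end{equation}
Consequently $\ell_k\le K^k$, $N_k\le K^{k(k-1)/2}$ and $B_k\le K^{k(k+1)/2}$.
\end{theorem}

\begin{proof}
Let $j\le k$. Since $L^k\subset L^j$, the function $h_k|_{L^j}$ has a finite order $\rho$. Lemma~\ref{le_leaf} with $Q=H_k$ gives $\rho\le2(2j\Delta)^j<K^j$. There is $\beta\in{\cal I}(h_k)$ with $\beta_1=\dots=\beta_{j-1}=0$ and $|\beta|=\rho$. Now Lemma~\ref{le_sum} gives \eqref{eq_box}.

The case $j=k$ bounds $\ell_k$. The numbers $s_1(\alpha),\dots,s_k(\alpha)$ determine $\alpha$, so $\#{\cal T}_k\le K\cdot K^2\cdots K^k$. Two elements of $\mathbb N^k$ with the same first $k-1$ partial sums are comparable, so $\#{\cal E}_k\le K\cdot K^2\cdots K^{k-1}$.
\end{proof}

\subsection{A Finite Test without Accessibility}

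Put $X_j=Z_{jj}$ and $X^\alpha=X_1^{\alpha_1}\cdots X_n^{\alpha_n}$, regarded as a differential operator.

\begin{lemma}\label{le_op}
For every $\alpha$ there are a unit $c$ and smooth functions $c_\gamma$ such that
\begin{equation}\label{eq_op}
X^\alpha H_k=c\,\partial^\alpha h_k+\sum_{\gamma\prec\alpha}c_\gamma\,\partial^\gamma h_k.
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha=0$ this is Lemma~\ref{le_frame}. We have $X_j=\sum_{l\ge j}b_{jl}\partial_l$ with $b_{jj}$ a unit. Applying $X_j$ to a multiple of $\partial^\gamma h_k$ produces the indices $\gamma$ and $\gamma+e_l$, $l\ge j$. Since $0\prec e_n\prec\dots\prec e_1$, for $\gamma\preceq\alpha$ these all precede or equal $\alpha+e_j$. Equality holds only for $\gamma=\alpha$ and $l=j$, where the coefficient is $cb_{jj}$. Induction completes the proof.
\end{proof}

\begin{theorem}\label{th_all}
For every system in ${\cal S}(n,d)$, each $\epsilon\in{\cal E}_k$ satisfies $|\epsilon|\le M_k:=K^{3\cdot k!}$. Moreover,
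\begin{equation}\label{eq_test}
{\cal E}_k=e_k+\Min\{\alpha\in\mathbb N^k:|\alpha|<M_k,\ X^\alpha H_k(0)\ne0\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\epsilon=e_k+\alpha$, $\sigma_0=1$ and $\sigma_j=s_j(\alpha)+1$. Fix $1\le j\le k$ and write the Taylor series of $h_k$ as
\[
\sum_{\beta\in\mathbb N^{j-1}}x^\beta\psi_\beta(x_j,\dots,x_k).
\]
Let a prime denote truncation to the first $j-1$ entries. Since $\psi_{\alpha'}\ne0$, we may choose a minimal $\beta\in\mathbb N^{j-1}$ with $\beta\preceq\alpha'$ and $\psi_\beta\ne0$. The polynomial $Q=X^\beta H_k$ has degree at most $(|\beta|+1)\Delta\le\sigma_{j-1}\Delta$.

If $\gamma\in\mathbb N^n$ and $\gamma\prec\beta$, then $\gamma'\prec\beta$, because $\gamma'=\beta$ and $|\gamma|\le|\beta|$ would force $\gamma=\beta$. Thus $\psi_{\gamma'}=0$. By \eqref{eq_op}, the Taylor series of $Q|_{L^j}$ is an invertible series times $\psi_\beta$. By Lemma~\ref{le_leaf}, the order $\rho$ of $\psi_\beta$ is at most $2(2j\sigma_{j-1}\Delta)^j$.

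The set ${\cal I}(h_k)$ has an element with truncation $\beta$ and order $|\beta|+\rho$. Lemma~\ref{le_sum} yields
\[
\sigma_j\le\sigma_{j-1}+\rho\le3(2j\sigma_{j-1}\Delta)^j\le(K\sigma_{j-1})^j.
\]
By induction, $\log_K\sigma_k\le k!\sum_{i=0}^{k-1}1/i!<3\cdot k!$. Since $|\epsilon|=\sigma_k$, the first claim follows.

By this claim and \eqref{eq_op}, the set in braces in \eqref{eq_test} contains $\Min{\cal I}(h_k)$. Again by \eqref{eq_op}, each of its elements is preceded by or equal to an element of ${\cal I}(h_k)$. The two sets therefore have the same minimal elements.
\end{proof}

\begin{remark}
The data in \eqref{eq_test} are obtained from $F$ and $G$ by differentiation, linear algebra and greatest common divisors. This includes the initial linear change of $\xi$: it only has to put the subspaces $D^j(0)$ in standard position, and the reduced minors in Lemma~\ref{le_frame} give their Pl\"ucker coordinates. Neither $T$ nor the fields $Y^j$ of \cite{ZS}, which are found there from partial differential equations, are needed.
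\end{remark}

\section{Lower Bounds}

The constructions rest on one fact. If $w_1>\dots>w_k>w_{k+1}=0$, then $w\cdot\alpha=\sum_{j\le k}(w_j-w_{j+1})s_j(\alpha)$ on $\mathbb N^k$. Hence
\begin{equation}\label{eq_weight}
\alpha\prec\beta\quad\Longrightarrow\quad w\cdot\alpha<w\cdot\beta.
\end{equation}
So no monomial of a $w$-homogeneous polynomial generates another one.

\subsection{Systems of Fixed Dimension}

For integers $k,m\ge2$, define
\begin{equation}\label{eq_nest}
\xi_k=x_k,\qquad \xi_j=x_j+\xi_{j+1}^m\quad(j=k-1,\dots,1),
\end{equation}
and put $P_{k,m}(x)=\xi_1^m$ and $w_j=m^{k-j}$ for $j\le k$. Iterated powers are a classical way to obtain high orders of contact; compare the examples in \cite{Ko}. Here we use all the monomials they produce. These correspond to partitions into powers of $m$, whose asymptotics go back to Mahler \cite{Ma}. An elementary estimate suffices for us.

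\begin{lemma}\label{le_count}
We have ${\cal I}(P_{k,m})=\{\beta\in\mathbb N^k:w\cdot\beta=m^k\}$. At least $m^{k(k-1)/2}/(k-1)!$ elements of this set have $\beta_k>0$. At least $m^{k(k+1)/2}/k!$ elements of $\mathbb N^k$ satisfy $w\cdot\beta<m^k$.
\end{lemma}

\begin{proof}
Consider the expansion
\[
\xi_j^b=\sum_{a=0}^b\binom ba x_j^a\,\xi_{j+1}^{m(b-a)}.
\]
By descending induction on $j$, the monomials of $\xi_j^b$ are exactly those in $x_j,\dots,x_k$ of weight $bw_j$. This proves the first claim.

Rounding down shows that the number of $\beta\in\mathbb N^i$ with $\sum_{j\le i}w_j\beta_j<m^k$ is at least the volume $m^{ki}/(i!\,w_1\cdots w_i)$ of the corresponding real simplex. Since $w_k=1$ and $w_1\cdots w_{k-1}=m^{k(k-1)/2}$, the cases $i=k-1$ and $i=k$ give the other two claims.
\end{proof}

\begin{theorem}\label{th_sharp}
Let $2\le k\le n$, $d\ge2k$, $m=\lfloor d/k\rfloor$ and $K=6n^3d$. Then
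\begin{gather*}
m^k<\ell_k\le K^k,\\
\frac{m^{k(k-1)/2}}{(k-1)!}\le N_k\le K^{k(k-1)/2},\\
\frac{m^{k(k+1)/2}}{k!}\le B_k\le K^{k(k+1)/2}.
\end{gather*}
A single accessible system satisfies all three lower bounds.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{th_upper}. Write $x_{n+1}=u$ and consider the lower triangular form
\begin{equation}\label{eq_ext}
\begin{aligned}
\dot x_j&=x_{j+1}\qquad(j\ne k-1),\\
\dot x_{k-1}&=x_kP_{k,m}(x_1,\dots,x_k).
\end{aligned}
\end{equation}
Complete \eqref{eq_nest} to a change of coordinates by $\xi_j=x_j$ for $j>k$. Then $\partial_j=\partial/\partial\xi_j$ for $j>k$, while for $j\le k$
\[
\partial_j=\sum_{i\le j}\Big(\prod_{l=i+1}^{j}m\xi_l^{m-1}\Big)\frac{\partial}{\partial\xi_i}
\]
has degree $(j-1)(m-1)$. Each $x_j$ has degree at most $m$ in $\xi$, and $x_kP_{k,m}=\xi_k\xi_1^m$. So the degree of \eqref{eq_ext} in $\xi$-coordinates is at most
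\[
\max\{m+1+(k-2)(m-1),\ 1+(k-1)(m-1)\},
\]
which is at most $km\le d$. The system is in ${\cal S}(n,d)$, and it is accessible by Proposition~\ref{pr_acc}.

By \eqref{eq_weight} and Lemma~\ref{le_count},
\begin{align*}
{\cal E}_k&=e_k+\{\beta\in\mathbb N^k:w\cdot\beta=m^k\},\\
{\cal T}_k&\supset e_k+\{\beta\in\mathbb N^k:w\cdot\beta\le m^k\}.
\end{align*}
In particular ${\cal L}_k=(m^k+1)e_k$. The counts in Lemma~\ref{le_count} complete the proof.
\end{proof}

\begin{example}
For $n=k=3$ and $m=2$, the construction gives the quartic system
\begin{align*}
\dot\xi_1&=\xi_2-\xi_3^2+2\xi_1^2\xi_2\xi_3+4\xi_2\xi_3u\\
\dot\xi_2&=\xi_1^2\xi_3+2\xi_3u\\
\dot\xi_3&=u.
\end{align*}
Its set ${\cal E}_3$ consists of $(0,0,9)$, $(0,1,7)$, $(0,2,5)$, $(0,3,3)$, $(0,4,1)$, $(1,0,5)$, $(1,1,3)$, $(1,2,1)$ and $(2,0,1)$.
\end{example}

\begin{remark}
If a system of degree $d$ is already lower triangular, its essential multi-indices have order at most $d$, and $\#{\cal E}_n\le d^{n-1}$. The growth in Theorem~\ref{th_sharp} thus comes from the change of coordinates. Since \eqref{eq_sys} has $O(d^n)$ coefficients, for fixed $n\ge4$ and large $d$ the type can be much longer than the system it classifies.
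\end{remark}

The long brackets are not an artifact of the test in \cite{ZS}.

\begin{corollary}
Let $d\ge2n$ and $m=\lfloor d/n\rfloor$. There are two accessible systems in ${\cal S}(n,d)$ with different ${\cal L}_n$ for which every iterated bracket of $F$ and $G$ of length at most $m^n$ has the same value at the origin.
\end{corollary}

\begin{proof}
Take \eqref{eq_ext} with $k=n$, and the same system with $P_{n,m}$ in place of $x_nP_{n,m}$. Both have degree at most $d$ in $\xi$, and they share $G=\partial_n$. Their least multi-indices ${\cal L}_n$ are $(m^n+1)e_n$ and $m^ne_n$. In both, $\ad_G^aF(0)=0$ for $0\le a<m^n$. By the Jacobi identity, every bracket of length at most $m^n$ that contains $F$ lies in the Lie algebra generated by these fields. It therefore vanishes at the origin. Any other bracket is $G$ or zero.
\end{proof}

\begin{remark}
Among smooth systems, no collection of fewer than $\#{\cal T}_k$ linear measurements of $f_{k-1}$ can certify ${\cal E}_k$. Such a collection annihilates a nonzero polynomial $\varphi$ with ${\cal I}(\varphi)\subset{\cal T}_k$. If $\varphi$ has an exponent outside ${\cal E}_k$, adding $\varphi$ to $f_{k-1}$ creates a new essential multi-index. Otherwise, adding a suitable multiple of $\varphi$ removes one.
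\end{remark}

\subsection{Quadratic Systems}

The degree of \eqref{eq_ext} in $\xi$ grows with $k$ because the chain rule multiplies the derivatives of successive powers. To keep the degree equal to two, we store time derivatives as additional states, one fewer at each step of the computation.

Let $r\ge2$. For $j=0,\dots,r$, let $\theta_j(z_{j+1},\dots,z_r)$ be a polynomial of degree at most two with integer coefficients and no constant term. In particular $\theta_r=0$. Define $z(y)$ and $\Phi(y)$ by
\begin{equation}\label{eq_prog}
z_j=y_j+\theta_j(z)\quad(j=r,\dots,1),\qquad\Phi=\theta_0(z).
\end{equation}

\begin{lemma}\label{le_quad}
Suppose $\Phi(0,\dots,0,y_r)\not\equiv0$. Put $n=r(r+1)/2$ and $k=r(r-1)/2+1$. From the $\theta_j$ one can compute, in polynomial time, an accessible system in ${\cal S}(n,2)$ with integer coefficients and constant $G$, together with a triangularizing map of degree at most two, such that:

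(i) ${\cal E}_i=\{e_i\}$ for $i\ne k$;

(ii) ${\cal E}_k$ is obtained from $\Min\{\beta\in{\cal I}(\Phi):\beta_r>0\}$ by inserting zeros in fixed positions, where ${\cal I}(\Phi)$ is taken in $y_1,\dots,y_r$.
\end{lemma}

\begin{proof}
The states are $z_{j,l}$, $0\le l<j\le r$. Let $\nabla$ be the formal derivation with $\nabla z_{j,l}=z_{j,l+1}$, and set
\[
\theta_{j,l}=\nabla^l\theta_j(z_{j+1,0},\dots,z_{r,0}),\qquad 0\le l\le j.
\]
This polynomial has degree at most two and no constant term. It involves only variables $z_{i,a}$ with $a\le l\le j<i$, all of which are states. The Leibniz formula computes it in polynomial time. The functions
\[
y_{j,l}=z_{j,l}-\theta_{j,l},\qquad0\le l<j\le r,
\]
are coordinates, since these equations can be solved for $z$ in the order $j=r,\dots,1$. Define the system by
\begin{align*}
\dot z_{j,l}&=z_{j,l+1}\qquad(l<j-1),\\
\dot z_{j,j-1}&=\theta_{j,j}+\phi_j,
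\end{align*}
where $\phi_j=y_{j+1,0}$ for $j\le r-2$, $\phi_{r-1}=\theta_{0,0}$ and $\phi_r=u$. It has degree at most two, $F(0)=0$, and $G$ is constant.

For $l<j$, the variables $z_{i,a}$ in $\theta_{j,l}$ satisfy $a<i-1$. Hence the time derivative of $\theta_{j,l}$ is $\theta_{j,l+1}$, and
\[
\dot y_{j,l}=y_{j,l+1}\quad(l<j-1),\qquad\dot y_{j,j-1}=\phi_j.
\]
List the $y_{j,l}$ as $x_1,\dots,x_n$ in the lexicographic order of $(j,l)$. Then $x_k=y_{r,0}$, and the system is a chain of integrators except for the equation
\[
\dot x_{k-1}=\Phi(y_{1,0},\dots,y_{r,0}).
\]
This is a $p$-normal form, so the system is accessible. Inserting zeros in fixed positions does not affect $\preceq$, which gives (i) and (ii).
\end{proof}

\begin{theorem}\label{th_quad}
Let $n\ge3$, and let $r$ be the largest integer with $r(r+1)/2\le n$. Some accessible system in ${\cal S}(n,2)$ with constant $G$ has, for some $k$,
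\[
|{\cal L}_k|=2^r,\qquad\#{\cal E}_k\ge\frac{2^{r(r-1)/2}}{(r-1)!}=2^{\,n-O(\sqrt n\log n)}.
\]
\end{theorem}

\begin{proof}
Take $\theta_j=z_{j+1}^2$ for $j<r$, so that $\Phi=P_{r,2}$. Apply Lemma~\ref{le_quad}, Lemma~\ref{le_count} and \eqref{eq_weight}. Adding integrators at the input raises the dimension to $n$ and changes neither the degree nor ${\cal E}_k$.
\end{proof}

So the type cannot always be listed in polynomial time. We finally show that even a question about one short multi-index is hard. We use Valiant's reduction \cite{Va}: from a Boolean formula in conjunctive normal form, one can compute in polynomial time an integer matrix whose permanent is a positive multiple of the number of satisfying assignments. Writing a permanent as a coefficient of a product is a standard device for proving the hardness of coefficient tests; see, for instance, \cite{KP}. We need in addition that no other term generates the relevant monomial.

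\begin{theorem}\label{th_hard}
Given an accessible system in ${\cal S}(n,2)$ with integer coefficients, an integer $k$, and a multi-index $\epsilon$ with entries in $\{0,1,2\}$, it is NP-hard and coNP-hard to decide whether $\epsilon\in{\cal E}_k$. Here $n$ is part of the input. This remains true if $G$ is constant and the input includes a triangularizing map of degree at most two and all the least multi-indices.
\end{theorem}

\begin{proof}
For a $\nu\times\nu$ integer matrix $A$, put
\begin{equation}\label{eq_psi}
\begin{aligned}
\Psi(t_1,\dots,t_{2\nu},\tau)={}&\tau\prod_{a=1}^{\nu}\sum_{b=1}^{\nu}A_{ab}\,t_bt_{2\nu+1-b}\\
&+\tau^2t_1\cdots t_{2\nu}+\tau^{2\nu+3}.
\end{aligned}
\end{equation}
Let $\epsilon^1=(1,\dots,1,1)$ and $\epsilon^2=(1,\dots,1,2)$ in $\mathbb N^{2\nu+1}$. Their coefficients in $\Psi$ are $\per A$ and $1$, and $\epsilon^1\prec\epsilon^2$.

Give $t_b$ the weight $2\nu+2-b$ and $\tau$ the weight $1$. These weights strictly decrease. Every exponent $\beta$ in the first summand of \eqref{eq_psi} has the same weight and the same order as $\epsilon^1$. If $\beta\preceq\epsilon^2$, equality of the orders gives $\beta\preceq\epsilon^1$, and then \eqref{eq_weight} gives $\beta=\epsilon^1$. The exponent of $\tau^{2\nu+3}$ has too large an order to precede $\epsilon^2$. Therefore
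\begin{equation}\label{eq_per}
\begin{aligned}
\epsilon^1\in\Min{\cal I}(\Psi)&\iff\per A\ne0,\\
\epsilon^2\in\Min{\cal I}(\Psi)&\iff\per A=0.
\end{aligned}
\end{equation}

The polynomial $\Psi$ can be computed in $O(\nu)$ steps, each evaluating a polynomial of degree at most two, with no constant term, in the variables and earlier results. Take $t_1,\dots,t_{2\nu},\tau$ as the last $2\nu+1$ of the $z_j$, with $\theta_j=0$ for these indices. Number the steps backwards, so that the final one is $\theta_0$. This gives a scheme \eqref{eq_prog} with
\[
\Phi(0,\dots,0,t,\tau)=\Psi(t,\tau).
\]
If a multi-index vanishes in all positions before those of $(t,\tau)$, so do its predecessors. Also, every monomial of $\Psi$ contains $\tau$. Thus, for the system of Lemma~\ref{le_quad} and after insertion of zeros, $\epsilon^i\in{\cal E}_k$ exactly when $\epsilon^i\in\Min{\cal I}(\Psi)$. The least multi-indices are ${\cal L}_k=(2\nu+3)e_k$ and ${\cal L}_i=e_i$ for $i\ne k$, whatever the entries of $A$.

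By \eqref{eq_per} and Valiant's reduction, the choice $\epsilon^1$ encodes satisfiability and the choice $\epsilon^2$ encodes unsatisfiability.
\end{proof}

\section{Conclusion}

For accessible polynomial systems of fixed dimension that are equivalent to lower triangular forms, we have found the exact growth in the degree of the order of the essential multi-indices, of their number, and of the size of the test in \cite{ZS}. In growing dimension, no polynomial-time algorithm can test membership in the type unless P $=$ NP, even for quadratic systems whose least multi-indices are known.

Two gaps remain. Without accessibility, we have only placed the exponent of $d$ in the largest order of an element of ${\cal E}_k$ between $k$ and $3\cdot k!$. For accessible quadratic systems, we have only placed the largest order between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$.

\end{document}
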